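# On the limits of a priori estimates for the Neumann elliptic problem with non-linearity of exponential type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much integrability an $H^1$ a priori estimate requires for weak solutions of $-\Delta y+y=f(y)+g$ in dimension $N\ge3$. For $f(y)=e^y$, every bounded Lipschitz domain and every $2\le p<\infty$, we construct compactly supported weak solutions whose data converge strongly in $L^p$ and whose $H^1$-norms tend to infinity. Each solution has $\Delta y\in L^q$ for all $q<3/2$ and is smooth outside finitely many spheres of dimension $N-3$. When also $p>N/2$, the exponent $3/2$ is exact: if $\Delta y\in L^{3/2}$, the energy of a Neumann solution is controlled by $g$ and by its energy near the boundary. For the Dirichlet problem in a smooth star-shaped domain, it is then controlled by $g$ alone. We also exhibit an entire convex non-linearity for which the estimate fails on smooth solutions in every domain when $p<2$, and on classical Neumann solutions in a cube for every finite $p$.

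**MSC:** Primary 35J61; 35B45; secondary 35J25; 35D30

**Keywords:** a priori estimate; exponential non-linearity; Pohozaev identity; singular solution

## 1 Introduction

The subject of this paper is the Neumann boundary value problem (BVP)

$$-\Delta y+y=f(y)+g\quad\text{in }\Omega,\tag{1.1}$$

$$\partial y/\partial\nu=0\quad\text{on }\partial\Omega,\tag{1.2}$$

where $\Omega\subset\mathbb R^N$, $N\ge3$, $g\in L^p(\Omega)$, and $f=F'$ with

$$0<F(t)\le C_Ff(t),\quad t\in\mathbb R.\tag{1.3}$$

Kogut, Manzo and Putchenko [1] approximate this BVP by optimal control problems whose cost contains $\|\Delta y\|_{L^2}^2$. Following the treatment of the Dirichlet problem by Casas, Kavian and Puel [2], they use a Pohozaev inequality to assert that

$$\|y\|_{H^1(\Omega)}\le C\bigl(1+\|g\|_{L^p(\Omega)}\bigr)\tag{1.4}$$

if $\Omega$ is star-shaped, $p>2$ and $\Delta y\in L^2(\Omega)$. They leave open what happens without the condition on $\Delta y$ ([1], Remark 3.4), and whether their scheme extends to $p=2$. Our purpose is to find how far the two exponents in this estimate can be lowered.

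The derivation in [1] discards a boundary integral that has no sign (see Remark 2.3). For the Neumann problem we therefore also consider the weaker estimate

$$\|y\|_{H^1(\Omega)}\le C\bigl(1+\|g\|_{L^p(\Omega)}+\|y\|_{H^1(\Omega\setminus K)}\bigr),\tag{1.5}$$

where $K\subset\Omega$ is a compact set with non-empty interior.

Our main result concerns $f(y)=e^y$. For finite $p\ge2$ with $p>N/2$, estimate (1.5) holds in the class $\Delta y\in L^q$ if and only if $q\ge3/2$, whatever the dimension. The same is true of (1.4) for the Dirichlet problem in a smooth star-shaped domain. The counterexamples exist for all $2\le p<\infty$ and vanish outside $K$, so they also disprove (1.4) for $q<3/2$ under either boundary condition. Their data vary along the sequence but converge strongly in $L^p$.

Singular solutions of $-\Delta y=\lambda e^y$ have been studied by several authors. The closest to ours are the homogeneous solutions

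$$-2\log(|x|-tx_3)+\log\bigl(2(1-t^2)/\lambda\bigr),\qquad |t|<1,\tag{1.6}$$

in $\mathbb R^3$; see Bidaut-Véron and Véron [3]. They are the local model near our singular sets. Other constructions are due to Pacard [4], Rébaï [5], Dávila and Dupaigne [6], and Miyamoto [7]. The regularity theory of Da Lio [8], Da Lio and Hyder [9], and Fu, Wang, Wang and Wu [10] assumes stationarity, that is, the local Pohozaev identity. To our knowledge, neither the sufficiency of $e^y\in L^{3/2}$ for stationarity in all dimensions nor the failure of the energy estimate just below this exponent has been established before.

Our building block is a planar Liouville bubble placed along a disc of codimension two and closed up at the edge by (1.6). This idea is borrowed from the dipoles of harmonic map theory [11, 12]. The blocks are distributed at the critical density of Cioranescu and Murat [13].

Section 2 contains the definitions and an elementary logarithmic bound. The positive results are proved in Section 3. We build one dipole in Section 4 and assemble the counterexamples in Section 5. Section 6 deals with the exponent $p$, and Section 7 states the resulting threshold.

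## 2 Statement of the problem and some preliminaries

Throughout, $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain, $N\ge3$, and $m=N-2$. Except in Section 6, $f(y)=F(y)=e^y$. We write

$$\mathcal G(y)=-\Delta y+y-f(y),\qquad \|h\|_{q,\infty}=\sup_{t>0}t\,|\{|h|>t\}|^{1/q}.$$

The space $L^{q,\infty}(\Omega)$ embeds continuously in $L^{s}(\Omega)$ for $1\le s<q$.

**Definition 2.1** A function $y\in H^1(\Omega)$ is a *weak solution* to (1.1)-(1.2) if $f(y)\in L^1(\Omega)$ and

$$\int_\Omega[(\nabla y,\nabla\varphi)+y\varphi]\,dx=\int_\Omega(f(y)+g)\varphi\,dx\tag{2.1}$$

for all $\varphi\in C_0^\infty(\mathbb R^N)$. For the Dirichlet problem we require $y\in H_0^1(\Omega)$ and take $\varphi\in C_0^\infty(\Omega)$.

If $y\in H^1(\Omega)$ has compact support in $\Omega$, $f(y)\in L^1$, and $\mathcal G(y)=g$ in distributions, then $y$ solves both problems.

**Lemma 2.2** *Let $g\in L^2(\Omega)$ and let $y$ be a weak solution to either problem. Then*

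$$\|y\|_{H^1}^2=\int_\Omega(ye^y+gy)\,dx,\qquad e^y\le2|\Delta y|+2|g|.\tag{2.2}$$

*If $g\in L^p$ with $p>N/2$, then $y$ is bounded below. In the Neumann case, $\int_\Omega e^y\le2\|g\|_{L^1}$, and for $1<q\le2$ and $\|g\|_{L^2}\le M$,*

$$\|y\|_{H^1}^2\le C(\Omega,q,M)\log\bigl(2+\|\Delta y\|_{L^q}\bigr).\tag{2.3}$$

*Proof* Since $e^y>0$, truncation and monotone convergence extend (2.1) to all $\varphi\in H^1$, respectively $H^1_0$ (see [1], Lemma 2.4). The choice $\varphi=y$ gives the equality in (2.2). The inequality follows from the equation and $y\le e^y/2$. In the Neumann case, $\varphi=1$ gives the bound on $\int e^y$ in the same way.

By comparison, $y$ lies above the solution of $-\Delta z+z=g$ with the same boundary condition. This solution is bounded for $p>N/2$ by Stampacchia's classical estimate.

Finally, for $t>0$,

$$\int_\Omega ye^y\le t\int_\Omega e^y+Ce^{-(q-1)t/2}\int_\Omega e^{qy}.$$

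Taking $t=\frac{2q}{q-1}\log(2+\|\Delta y\|_{L^q})$ and using (2.2), we obtain (2.3). □

**Remark 2.3** For a smooth Neumann solution, the Pohozaev identity reads

$$\begin{aligned}\frac m2\int_\Omega|\nabla y|^2+\frac N2\int_\Omega y^2={}&N\int_\Omega F(y)-\int_\Omega g\,(x-x_0,\nabla y)\\&+\int_{\partial\Omega}(x-x_0,\nu)\Bigl(\frac{|\nabla y|^2+y^2}2-F(y)\Bigr).\end{aligned}$$

Proposition 3.1 of [1] omits the last integral and replaces $=$ by $\le$. The constant solution $y=-2$, with $g=-2-e^{-2}$, violates that inequality. We do not use that proposition. The examples of Section 5 are unrelated to this boundary term, since they vanish near $\partial\Omega$.

## 3 A priori estimates under the condition $\Delta y\in L^{3/2}$

Let $D$ be a smooth bounded domain and $X\in C^\infty(\overline D)^N$. Set

$$T(u,v)=\frac12\int_D\bigl[(\nabla u,\nabla v)\operatorname{div}X-(DX\nabla u,\nabla v)-(DX\nabla v,\nabla u)\bigr]dx.$$

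For $u,v\in H^2(D)\cap H_0^1(D)$, integration by parts gives Rellich's identity

$$\int_D[\Delta u\,(X,\nabla v)+\Delta v\,(X,\nabla u)]\,dx=2T(u,v)+\int_{\partial D}(X,\nu)\,\partial_\nu u\,\partial_\nu v.\tag{3.1}$$

If $X$ has compact support, it holds for $u,v\in H^2_{\rm loc}(D)$ with no boundary term.

**Proposition 3.1** *Let $h\in L^p(D)$ with $p\ge2$ and $p>N/2$. Let $y\in H^1(D)$ be bounded below and satisfy $-\Delta y=e^y+h$ and $e^y\in L^{3/2}(D)$. Assume that either*

(a) *$X$ has compact support in $D$, or*

(b) *$y\in H_0^1(D)$ and $(X,\nu)\ge0$ on $\partial D$.*

*Then*

$$T(y,y)\le\int_D(e^y-1)\operatorname{div}X\,dx-\int_Dh\,(X,\nabla y)\,dx,\tag{3.2}$$

*with equality in case* (a).

*Proof* *Step 1.* Let $G$ be the Dirichlet Green operator of $-\Delta$ in $D$. For $k\in\mathbb N$ put

$$w_k=G(e^y\mathbf 1_{\{y\le k\}}),\qquad z_k=G(e^y\mathbf 1_{\{y>k\}}),\qquad M_k=\int_{\{y>k\}}e^y\,dx.$$

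Since $e^y\in H^{-1}(D)$, both $w_k$ and $z_k$ are non-negative elements of $H^1_0(D)$. The function $y-w_k-z_k-Gh$ is harmonic and has the same trace as $y$, and $Gh$ is bounded. Hence $w_k+z_k\le y+C_0$ for some $C_0\ge0$ independent of $k$. It follows that $\|\nabla w_k\|_{L^2}$ is bounded and

$$\|\nabla z_k\|_{L^2}^2\le\int_{\{y>k\}}(y+C_0)e^y\,dx\to0.\tag{3.3}$$

The function $(w_k-k-C_0)^+$ vanishes on $\{y\le k\}$. Testing the equation for $w_k$ with it gives $w_k\le k+C_0$ in $D$. We now use the inequality $\|\nabla w\|_\infty^2\le C\|w\|_\infty\|\Delta w\|_\infty$, valid for functions vanishing on $\partial D$ ([14], Lemma A.2). It gives $\|\nabla w_k\|_\infty\le C\sqrt k\,e^{k/2}$. On the other hand,

$$\sum_ke^{k/2}M_k\le C\int_De^{3y/2}\,dx<\infty.$$

Therefore

$$\liminf_{k\to\infty}M_k\|\nabla w_k\|_\infty=0.\tag{3.4}$$

*Step 2.* Apply (3.1) to $w_k$ and $z_k-z_j$, where $j>k$. These functions are non-negative and have bounded Laplacians, so the boundary term is non-negative. Letting $j\to\infty$, we get

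$$I_k:=\int_{\{y\le k\}}e^y(X,\nabla z_k)\,dx\le CM_k\|\nabla w_k\|_\infty+C\|\nabla w_k\|_{L^2}\|\nabla z_k\|_{L^2}.$$

By (3.3) and (3.4), $\liminf I_k\le0$.

Next, $y_k=y-z_k$ satisfies $-\Delta y_k=e^y\mathbf 1_{\{y\le k\}}+h\in L^2(D)$. Thus (3.1) yields

$$\begin{aligned}T(y_k,y_k)&\le-\int_D\bigl(e^y\mathbf 1_{\{y\le k\}}+h\bigr)(X,\nabla y_k)\,dx\\&=\int_D\bigl(e^{\min(y,k)}-1\bigr)\operatorname{div}X\,dx+I_k-\int_Dh\,(X,\nabla y_k)\,dx.\end{aligned}$$

Since $y_k\to y$ in $H^1(D)$, (3.2) follows. In case (a) we may also replace $X$ by $-X$, which gives equality. □

**Theorem 3.2** *Let $g\in L^p(\Omega)$ with $p\ge2$ and $p>N/2$.*

(i) *If $\Omega$ is smooth and star-shaped, then every weak solution to the Dirichlet problem with $\Delta y\in L^{3/2}(\Omega)$ satisfies $\|y\|_{H^1}\le C(\Omega)(1+\|g\|_{L^2})$.*

(ii) *If $K\subset\Omega$ is compact, then every weak solution to (1.1)-(1.2) with $\Delta y\in L^{3/2}(\Omega)$ satisfies*

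$$\|y\|_{H^1(\Omega)}\le C(\Omega,K)\bigl(1+\|g\|_{L^2(\Omega)}+\|y\|_{H^1(\Omega\setminus K)}\bigr).$$

*Proof* By Lemma 2.2, $y$ is bounded below and $e^y\in L^{3/2}$. In particular, $h=g-y\in L^p$.

For (i), let $\Omega$ be star-shaped with respect to $x_0$ and take $X=x-x_0$ in (3.2). Since $\int y\,(X,\nabla y)=-\frac12\int y^2\operatorname{div}X$, we obtain

$$\frac m2\|y\|_{H^1}^2\le N\int_\Omega e^y\,dx+C\|g\|_{L^2}\|y\|_{H^1}.\tag{3.5}$$

The assertion follows from $Ne^t\le\frac m4te^t+C$ and (2.2).

For (ii), take a smooth domain $D$ with $K\subset D\Subset\Omega$, and a field $X\in C_0^\infty(D)^N$ equal to $x$ near $K$. The same computation gives

$$\|y\|_{H^1(\Omega)}^2\le C\Bigl(1+\int_\Omega e^y\,dx+\|g\|_{L^2}\|y\|_{H^1(\Omega)}+\|y\|^2_{H^1(\Omega\setminus K)}\Bigr).$$

It remains to use $\int_\Omega e^y\le2\|g\|_{L^1}$. □

## 4 Construction of a dipole

In this section $\kappa>0$ is small and $\ell=\log(1/\kappa)$. Constants are independent of $\kappa$ unless indicated otherwise.

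We start with a linear problem on $[0,1]$. Put $\zeta=\log\frac s{1-s}$, and let a dot denote $\partial_\zeta=s(1-s)\partial_s$.

**Lemma 4.1** *Let $\Gamma$ be a compact subset of $\mathbb C\setminus\{j(j+1):j=0,1,\dots\}$, and let $\kappa$ be sufficiently small. Let $\omega\in C^\infty[0,1]$ satisfy $|\omega|\le\kappa/(s+\kappa(1-s))$. Then, for $\mu\in\Gamma$, the equation*

$$\bigl(s(1-s)\Theta'\bigr)'+\frac{2\kappa}{(s+\kappa(1-s))^2}\Theta+\mu\Theta=-\omega\tag{4.1}$$

*has a unique solution in $C^\infty[0,1]$. It depends continuously on $\mu$ in every $C^j$-norm, and*

$$|\Theta|+|\dot\Theta|+|\ddot\Theta|\le C\kappa\ell^4.\tag{4.2}$$

*Proof* Set $V(\zeta)=s(1-s)=e^\zeta(1+e^\zeta)^{-2}$. The equation becomes

$$\ddot\Theta+\mathcal V\Theta=-V\omega,\qquad\mathcal V(\zeta)=2V(\zeta+\ell)+\mu V(\zeta).\tag{4.3}$$

Moreover, $|V\omega|\le\kappa e^{-\operatorname{dist}(\zeta,I)}$, where $I=[-\ell,0]$.

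*Step 1.* Put $t=\zeta+\ell$ on $J_-=(-\infty,-\ell/2]$ and $t=\zeta$ on $J_+=[-\ell/2,\infty)$. On both half-lines, $|\mathcal V|\le Ce^{-|t|}$. For a solution of the homogeneous equation write $\Theta=\alpha+\beta t$ with $\beta=\dot\Theta$. Then

$$(\dot\alpha,\dot\beta)=\mathcal V\,(\alpha+\beta t)\,(t,-1).$$

The matrix of this system has uniformly bounded $L^1$-norm. By Gronwall's lemma, its transition matrices on $J_\pm$ are uniformly bounded and have limits at infinity. They change by $O(\ell^2e^{-\ell/2})$ if we delete $\mu V(\zeta)$ on $J_-$, or $2V(\zeta+\ell)$ on $J_+$. A solution is bounded at an infinite endpoint exactly when $\beta$ tends to zero there, and in that case $\beta$ decays exponentially.

Let $\Theta_-$ be the solution with $(\alpha,\beta)=(-1,0)$ at $-\infty$, and $\Theta_+$ the solution with $(\alpha,\beta)=(1,0)$ at $+\infty$. Since $Z(t)=\tanh(t/2)$ solves $\ddot Z+2V(t)Z=0$, the pair associated with $\Theta_-$ at the right endpoint of $J_-$ is $(1,0)+O(\ell^2e^{-\ell/2})$. Passing to $J_+$ replaces $(\alpha,\beta)$ by $(\alpha+\ell\beta,\beta)$, which is still $(1,0)+o(1)$.

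Consequently, on $J_+$ this pair differs by $o(1)$ from the pair of the solution $Y$ to

$$\ddot Y+\mu VY=0,\qquad Y(-\infty)=1.$$

With $s=\sin^2(\vartheta/2)$, the operator $\partial_ss(1-s)\partial_s$ is the Laplacian of $S^2$ acting on axially symmetric functions. If $\dot Y(+\infty)=0$, then $Y$ is bounded and extends to an eigenfunction on $S^2$. This is impossible for $\mu\in\Gamma$. By compactness of $\Gamma$, the Wronskian therefore satisfies

$$|\mathcal W|\ge c>0,\qquad\mathcal W:=\dot\Theta_-\Theta_+-\Theta_-\dot\Theta_+=\dot Y(+\infty)+o(1).$$

In particular, the homogeneous equation has no non-zero bounded solution. The Fredholm alternative for axially symmetric functions on $S^2$ and elliptic regularity give existence, uniqueness and continuous dependence on $\mu$.

*Step 2.* Step 1 also gives

$$|\Theta_-|+|\dot\Theta_-|\le C\ell(1+\zeta^+),\qquad|\Theta_+|+|\dot\Theta_+|\le C\ell^2\bigl(1+(\zeta+\ell)^-\bigr),$$

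where $t^\pm=\max(\pm t,0)$. Hence the Green function

$$\mathcal W^{-1}\Theta_-(\min(\zeta,\zeta'))\,\Theta_+(\max(\zeta,\zeta'))$$

and its $\zeta$-derivative are bounded by $C\ell^3(1+\operatorname{dist}(\zeta',I))$. Integrating it against $V\omega$ produces the bounded solution of (4.3) and gives (4.2) for $\Theta$ and $\dot\Theta$. The bound on $\ddot\Theta$ follows from the equation. □

We now introduce spheroidal coordinates. Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^m$ and define $a,b\ge0$ by

$$a-b=|x|^2-1,\qquad r:=a+b=\sqrt{(|x|^2-1)^2+4|x'|^2}.$$

Then $|x'|^2=ab$ and $|x''|^2=(1+a)(1-b)$, so $b\le1$. The set $\{a\le t\}$ is the ellipsoid $|x'|^2/t+|x''|^2/(1+t)\le1$. The functions $a,b$ are smooth outside the $(N-3)$-sphere

$$\Sigma=\{x'=0,\ |x''|=1\},$$

and $r$ is comparable to $\operatorname{dist}(x,\Sigma)$ on bounded sets. Thus $|\{a\le2,\ r<t\}|\le Ct^3$.

Differentiating $a-b=|x|^2-1$ and $ab=|x'|^2$, we find

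$$r|\nabla a|^2=4a(1+a),\quad r|\nabla b|^2=4b(1-b),\quad(\nabla a,\nabla b)=0,$$

$$r\Delta a=4+2Na,\qquad r\Delta b=4-2Nb.$$

On functions of $(a,b)$ we therefore have $\frac r4\Delta=\mathcal P:=\mathcal P_0+\mathcal P_1$, where

$$\mathcal P_0=\partial_aa\partial_a+\partial_bb\partial_b,\qquad\mathcal P_1=(a\partial_a)^2+\frac m2a\partial_a-(b\partial_b)^2-\frac m2b\partial_b.$$

Define

$$w(a)=a\exp\int_0^a\frac{(1+t)^{-m/2}-1}t\,dt,\qquad w_\infty=\lim_{a\to\infty}w(a)\in(0,\infty),$$

$$U=-2\log\frac{w(a)}{w_\infty}=2\int_a^\infty\frac{dt}{t(1+t)^{m/2}},\qquad\Phi(x)=\frac4m|x|^{-m}.$$

The function $U$ is harmonic in $\{a>0\}$, and $-\Delta\Phi=4N|B_1|\delta_0$. Since $a=|x|^2+O(1)$ and $U-\Phi$ is harmonic near infinity,

$$|U-\Phi|+|x||\nabla(U-\Phi)|\le C|x|^{-N}\quad\text{for large }|x|.\tag{4.4}$$

**Proposition 4.2** *Fix $\delta\in(0,1/2)$ and put $\Lambda=8\kappa/w_\infty^2$. For small $\kappa$ there is a function $u\in H^1_{\rm loc}(\mathbb R^N)\cap C^\infty(\mathbb R^N\setminus\Sigma)$ with $\Delta u\in L^1_{\rm loc}(\mathbb R^N)$ such that $u=U$ on $\{a\ge2\}$, while on $\{a\le2\}$*

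$$|u+2\log(a+\kappa b)|\le C,\tag{4.5}$$

$$|\Delta u+\Lambda e^u|\le C\kappa\ell^8r^{-2\delta}.\tag{4.6}$$

*Here $C$ depends only on $N$ and $\delta$.*

*Proof* We work in $\{a\le2\}$, where $r\le3$.

*Step 1.* Set

$$v=w(a)+\kappa b,\qquad v_0=a+\kappa b,\qquad u_0=-2\log(v/w_\infty).$$

Since $w=a-\frac m2a^2+O(a^3)$, the functions $v$ and $v_0$ are comparable, and

$$v_0\ge\max(a,\kappa r),\qquad|v^{-2}-v_0^{-2}|\le C/v_0.\tag{4.7}$$

We have

$$\frac r4(\Delta u_0+\Lambda e^{u_0})=-\frac{2(Q-\kappa r)}{v^2},\qquad Q=v\mathcal Pv-a(1+a)v_a^2-b(1-b)v_b^2.$$

The harmonicity of $\log w$ means that $w\mathcal Pw=a(1+a)w'^2$. Hence

$$\mathcal Pw=\frac wa(1+a)^{1-m}=1+\Bigl(1-\frac{3m}2\Bigr)a+O(a^2)$$

and

$$\begin{aligned}Q-\kappa r&=\kappa\Bigl[w-a+b\Bigl(\mathcal Pw-1-\frac N2w\Bigr)\Bigr]-\frac m2\kappa^2b^2\\&=-\frac m2\kappa(a^2+4ab+\kappa b^2)+O(\kappa a^2r).\end{aligned}$$

Using (4.7) and $a^2+4ab+\kappa b^2\le4rv_0$, we arrive at

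$$\frac r4(\Delta u_0+\Lambda e^{u_0})=\omega+O(\kappa r),\qquad\omega=m\kappa\,\frac{a^2+4ab+\kappa b^2}{v_0^2}.\tag{4.8}$$

The function $\omega$ depends only on $s=a/r$, and $\omega/(4m)$ satisfies the hypothesis of Lemma 4.1.

*Step 2.* We remove $\omega$ by a linear correction. In the variables $(r,s)$,

$$r\mathcal P_0=r^2\partial_r^2+2r\partial_r+\partial_ss(1-s)\partial_s.$$

A correction homogeneous of degree one would require $\mu=2$ in (4.1), which is excluded. Instead we average over nearby complex degrees, as in the usual Mellin treatment of conical points. For $\gamma=1+\delta e^{i\theta}$, let $\Theta_\gamma$ solve (4.1) with $\mu=\gamma(\gamma+1)$, and set

$$\phi=\operatorname{Re}\frac1{2\pi}\int_0^{2\pi}r^\gamma\Theta_\gamma(s)\,d\theta.$$

The mean value of $r^{\gamma-1}$ is $1$, so

$$\mathcal P_0\phi+\frac{2\kappa r}{v_0^2}\phi=-\omega.\tag{4.9}$$

Since $a\partial_a=sr\partial_r+\partial_\zeta$ and $b\partial_b=(1-s)r\partial_r-\partial_\zeta$, estimate (4.2) gives

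$$|\phi|+|a\partial_a\phi|+|\mathcal P_1\phi|\le C\kappa\ell^4r^{1-\delta}.\tag{4.10}$$

For $u_1=u_0+\phi$, equations (4.8) and (4.9) yield

$$\frac r4(\Delta u_1+\Lambda e^{u_1})=O(\kappa r)+\mathcal P_1\phi+2\kappa r(v^{-2}-v_0^{-2})\phi+\frac{2\kappa r}{v^2}(e^\phi-1-\phi).$$

By (4.7), the last two terms are bounded by $C|\phi|$ and $C\phi^2/(\kappa r)$, respectively. Thus (4.10) shows that $u_1$ satisfies (4.5) and (4.6).

*Step 3.* Let $\chi$ be a smooth cut-off function with $\chi(a)=1$ for $a\le1$ and $\chi(a)=0$ for $a\ge2$. Put $u=U+\chi(a)(u_1-U)$. On $\{1\le a\le2\}$, the function

$$u_1-U=-2\log(1+\kappa b/w)+\phi,$$

its $a$-derivative and its Laplacian are $O(\kappa\ell^4)$, by (4.9) and (4.10). Also $\Lambda e^u=O(\kappa)$ there. Hence $u$ satisfies (4.5) and (4.6).

Finally, $u$ is smooth outside $\Sigma$, and near $\Sigma$ we have $|\nabla u|\le C_\kappa r^{-1}$ and $|\Delta u|\le C_\kappa r^{-2}$. As $\Sigma$ has codimension three, $u\in H^1_{\rm loc}$. The flux of $\nabla u$ through the boundary of a tube of radius $t$ around $\Sigma$ is $O(t)$. Therefore the distributional Laplacian of $u$ equals the pointwise one. □

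## 5 Weak solutions with convergent data and unbounded energy

We first fit a dipole into a small ball. Let $\langle\cdot\rangle_d$ denote the mean value over $B_d$.

**Lemma 5.1** *Fix $2\le p<\infty$, $R>0$ and $\eta>0$. For small $d>0$ there are functions $\psi_d\in H^1(\mathbb R^N)$, compactly supported in $B_d$ and smooth outside one $(N-3)$-sphere, such that $\Delta\psi_d,e^{\psi_d}\in L^1(B_d)$ and*

$$\limsup_{d\to0}\bigl\langle|\mathcal G(\psi_d)+1+R|^p\bigr\rangle_d\le\eta^p,\qquad\lim_{d\to0}\langle|\psi_d|^p\rangle_d=0,\tag{5.1}$$

$$\langle\psi_de^{\psi_d}\rangle_d\ge c_1R\log(1/d),\tag{5.2}$$

$$\|\Delta\psi_d\|_{3/2,\infty}^{3/2}\le Cd^{-18}|B_d|.\tag{5.3}$$

*Here $c_1>0$ depends only on $N$ and $p$, and $C$ is independent of $d$.*

*Proof* Choose a radial $\sigma\in C_0^\infty(B_1\setminus\{0\})$ with $\langle\sigma\rangle_1=1$ and $R^p\langle|\sigma-1|^p\rangle_1\le\eta^p$. Put $P=\Phi-|B_1|^{-1}\Phi*\sigma$. By Newton's theorem, $P$ has compact support in $B_1$, and $P=\Phi-c_0$ in some ball $B_{2\rho}$ on which $\sigma=0$. Away from the origin, $\Delta P=4N\sigma$. Fix $\chi_0\in C_0^\infty(B_{2\rho})$ equal to $1$ on $B_\rho$.

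Choose the parameters by

$$\tau=\frac{Rd^2}{4N},\qquad L=d\,\tau^{1/m},\qquad\Lambda=\frac{8\kappa}{w_\infty^2}=L^2e^{-c_0\tau}.$$

Then $L/d\to0$, $L^m=Rd^N/(4N)$, and $\kappa$ is comparable to $L^2$. Let $u$ be given by Proposition 4.2 with $\delta=1/(2p)$, and define

$$\psi_d(x)=\tau P(x/d)+\chi_0(x/d)\,(u-\Phi)(x/L).$$

In $B_{\rho d}$ this equals $u(x/L)-c_0\tau$. Below, $a$ and $r$ are evaluated at $x/L$. We distinguish three regions.

On $\{\rho d\le|x|\le d\}$, estimate (4.4) gives $\psi_d=O(d^2)$ and $\Delta\psi_d=R\sigma(x/d)+O(L^2/d^2)$.

On $\{|x|\le\rho d,\ a\ge2\}$, the function $\psi_d$ is harmonic and uniformly bounded. Hence

$$|\mathcal G(\psi_d)+1|+|\psi_d|\le C\min\{1,(L/|x|)^m\}+Cd^2.$$

The mean over $B_d$ of the $p$th power of the right-hand side tends to zero.

On $\{a\le2\}$, the choice of $\Lambda$ gives $\Delta\psi_d+e^{\psi_d}=L^{-2}(\Delta u+\Lambda e^u)(x/L)$. By (4.5) and (4.6),

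$$1+|\mathcal G(\psi_d)|+|\psi_d|\le C\ell^8r^{-1/p}.$$

The integral of the $p$th power over this region is at most $C\ell^{8p}L^N=O(\ell^{8p}L^2d^N)=o(d^N)$.

Together these estimates show that the means of $|\mathcal G(\psi_d)+1+R\sigma(x/d)|^p$ and $|\psi_d|^p$ tend to zero. This proves (5.1).

The ellipsoid $\{a\le\kappa\}$ has volume at least $|B_1|\kappa L^N$, and $\psi_d\ge2\ell-C$ on it by (4.5). Its contribution to $\int\psi_de^{\psi_d}$ is therefore at least

$$c\,\ell\kappa^{-1}L^N\ge c'\ell Rd^N,$$

where $c,c'$ depend only on $N$ and $p$. Since $te^t\ge-1$, and $\ell\ge\log(1/d)$ for small $d$, we obtain (5.2).

Finally, $|\Delta\psi_d|\le C\kappa^{-2}r^{-2}$ on $\{a\le2\}$, and $\Delta\psi_d$ is uniformly bounded elsewhere. Thus $|\{|\Delta\psi_d|>t\}|\le C\kappa^{-3}t^{-3/2}|B_d|$. As $\kappa$ is comparable to $d^{2N/m}\ge d^6$, (5.3) follows. □

We can now give the main example.

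**Theorem 5.2** *Let $2\le p<\infty$ and let $O\subset\Omega$ be open. Let $g\in L^p(\Omega)$ satisfy $g\le-1$, $g\not\equiv-1$, and $g=-1$ outside $O$. Then there are data $g_k\in L^p(\Omega)$ and corresponding weak solutions $y_k$, to both the Neumann and the Dirichlet problem, such that:*

(a) *$y_k$ has compact support in $O$, is smooth outside finitely many $(N-3)$-spheres (finitely many points if $N=3$), and has $\Delta y_k\in L^{3/2,\infty}(\Omega)$;*

(b) *$g_k\to g$ and $y_k\to0$ strongly in $L^p(\Omega)$;*

(c) *$\|y_k\|_{H^1}\to\infty$ and, with $c>0$ independent of $k$,*

$$\|y_k\|_{H^1}^2\ge c\log\bigl(2+\|\Delta y_k\|_{3/2,\infty}\bigr).\tag{5.4}$$

*Proof* Put $R=-1-g\ge0$ and fix $\eta>0$. Choose finitely many disjoint open cubes $Q_j\Subset O$ and numbers $R_j>0$ such that $R_\eta=\sum_jR_j\mathbf 1_{Q_j}$ satisfies

$$\|R-R_\eta\|_{L^p}\le\eta,\qquad\|R_\eta\|_{L^1}\ge\tfrac12\|R\|_{L^1}.$$

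By Vitali's covering theorem, the unit cube contains a finite family of disjoint balls whose complement has measure $\theta\le1/2$, with $\theta^{1/p}\|R_\eta\|_{L^p}\le\eta$.

Divide each $Q_j$ into $n^N$ equal cubes and place a scaled copy of this family in each of them. In every ball contained in $Q_j$, insert the translated function of Lemma 5.1 with parameters $R_j$ and $\eta$. Let $y^n$ be the sum of these disjointly supported functions, and put $g^n=\mathcal G(y^n)$. Then $y^n$ is a weak solution with datum $g^n\in L^p(\Omega)$, and it satisfies (a).

The radii have the form $d_i/n$ with finitely many $d_i$, and $g^n=-1$ outside the balls. Therefore (5.1) gives

$$y^n\to0\ \text{ in }L^p,\qquad\limsup_{n\to\infty}\|g^n-g\|_{L^p}\le(2+|\Omega|^{1/p})\eta.$$

In particular, $\int g^ny^n\to0$. By (2.2), (5.2) and (5.3), for large $n$,

$$\|y^n\|_{H^1}^2\ge\frac{c_1}5\|R\|_{L^1}\log n,\qquad\log\bigl(2+\|\Delta y^n\|_{3/2,\infty}\bigr)\le13\log n.$$

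It remains to take $\eta=1/k$ and then $n=n(k)$ sufficiently large. □

**Corollary 5.3** *Let $g$ and $O$ be as in Theorem 5.2, and let $1\le q<3/2$. There are $\tilde y_k\in C_0^\infty(O)$ such that $\mathcal G(\tilde y_k)\to g$ in $L^q(\Omega)$ and $\|\tilde y_k\|_{H^1}\to\infty$.*

*Proof* For fixed $k$, the mollifications of $y_k$ converge in $H^1$, and their Laplacians converge in $L^q$. By Jensen's inequality, their exponentials are dominated by the mollifications of $e^{y_k}\in L^q$. So the exponentials converge in $L^q$ as well, and a diagonal choice gives the result. □

**Remark 5.4** Integrating (1.1) shows that the Neumann problem has no solution for a constant datum $g>-1$. Theorem 5.2, with $O=\Omega$, applies to every constant $g<-1$.

The theorem also limits the penalization used in [1]. For $q<3/2$ and a suitable sequence $\varepsilon_k\to0$, the costs

$$\frac{\varepsilon_k}2\|\Delta y_k\|_{L^q}^2+\frac1p\|g-g_k\|_{L^p}^p$$

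tend to zero. Yet the states are unbounded in $H^1$, and their limit $y=0$ does not solve the problem with datum $g$.

## 6 On the integrability of the right-hand side

For $f(y)=e^y$, Corollary 5.3 rules out (1.4) for $p<3/2$, even on smooth solutions. Within the whole class (1.3), the obstruction extends to all $p<2$. The following example is in the spirit of the planar examples of Brezis and Merle [15] with faster than exponential growth.

For $j\ge1$ put $\beta_j=j!$ and $\varepsilon_j=e^{-\beta_j^3}$. Define

$$f_0(t)=e^t,\qquad f_j(t)=\frac{8\varepsilon_j^2}{\beta_j}e^{\beta_jt},\qquad f=\sum_{j\ge0}f_j,\qquad F=f_0+\sum_{j\ge1}\frac{f_j}{\beta_j}.$$

Then $f=F'$ is entire, all its derivatives are positive on $\mathbb R$, and (1.3) holds with $C_F=1$.

For $y\in C_0^\infty(\Omega)$ and $g=\mathcal G(y)$, identity (3.1) gives (3.5) with $F(y)$ in place of $e^y$. Also $NF(t)\le\frac m4tf(t)+C$. Hence (1.4) holds for these functions with $p=2$.

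**Theorem 6.1** *For this non-linearity the following assertions hold.*

(i) *In every $\Omega$ there are $y_k\in C_0^\infty(\Omega)$ such that $\|y_k\|_{H^1}\to\infty$ and $\mathcal G(y_k)\to-f(0)$ in $L^{2,\infty}(\Omega)$, hence in $L^p(\Omega)$ for all $p<2$.*

(ii) *In $\Omega=(-1,1)^N$ there are $y_k\in C^\infty(\overline\Omega)$ satisfying (1.2) such that $\|y_k\|_{H^1}\to\infty$ and $\mathcal G(y_k)\to-f(0)$ in $L^p(\Omega)$ for all $p<\infty$.*

*Proof* In case (i), let $\rho$ be the distance to a round $(N-2)$-sphere contained in $\Omega$. Near this sphere, $\Delta\rho=1/\rho+O(1)$. In case (ii), let $\rho=|x'|$, so that $\Delta\rho=1/\rho$.

Fix a small $\rho_0>0$ and a smooth function $\chi(\rho)$ with values in $[0,1]$, equal to $1$ for $\rho\le\rho_0$ and to $0$ for $\rho\ge2\rho_0$. Set

$$y_k=-\frac2{\beta_k}\chi(\rho)\log(\varepsilon_k^2+\rho^2).$$

These functions are smooth and have the required boundary behaviour. On $\{\rho\le2\rho_0\}$,

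$$0\le y_k\le\frac4{\beta_k}\min\{\log(1/\rho),\beta_k^3\}.\tag{6.1}$$

On $\{\varepsilon_k\le\rho\le\rho_0\}$ we have $|\nabla y_k|\ge2/(\beta_k\rho)$. Hence

$$\|\nabla y_k\|_{L^2}^2\ge c\beta_k^{-2}\log(\rho_0/\varepsilon_k)\to\infty.$$

For $\rho\le\rho_0$, direct differentiation gives $-(\partial_\rho^2+\rho^{-1}\partial_\rho)y_k=f_k(y_k)$. In this region, $\Delta y_k+f_k(y_k)$ is therefore $O(1/(\beta_k\rho))$ in case (i) and zero in case (ii). For $\rho\ge\rho_0$ it is $O(1/\beta_k)$. Since $1/\rho\in L^{2,\infty}(\Omega)$, it tends to zero in the required space.

By (6.1), on $\{\rho\le2\rho_0\}$,

$$0\le\sum_{j<k}\bigl(f_j(y_k)-f_j(0)\bigr)\le f(0)(\rho^{-4/k}-1).$$

Since $\beta_j\ge2\beta_k$ for $j>k$, we also have

$$\sum_{j>k}f_j(y_k)\le8\sum_{j>k}e^{-2\beta_j^3+4\beta_j\beta_k^2}\le8\sum_{j>k}e^{-\beta_j^3}.$$

Both sums tend to zero in every $L^p(\Omega)$ with $p<\infty$, as do $y_k$ and $\sum_{j\ge k}f_j(0)$. This proves both assertions. □

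Part (ii) shows that hypothesis (1.3) does not imply (1.4) for the Neumann problem, even for classical solutions, a convex non-linearity and a convex domain.

## 7 Conclusion

Theorem 3.2 and Theorem 5.2 now combine as follows. For the negative assertions we take $O$ to be a ball in $K$ and $g=-1-\mathbf 1_O$. For the last assertion we use (5.4) and the embedding $L^{3/2,\infty}\subset L^q$.

**Theorem 7.1** *Let $f(y)=e^y$, let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain with $N\ge3$, and let $K\subset\Omega$ be compact with non-empty interior. Let $2\le p<\infty$ and $q\ge1$. Consider weak solutions with $g\in L^p(\Omega)$ and $\Delta y\in L^q(\Omega)$.*

(i) *If $q\ge3/2$ and $p>N/2$, then (1.5) holds for the Neumann problem. If in addition $\Omega$ is smooth and star-shaped, then (1.4) holds for the Dirichlet problem.*

(ii) *If $q<3/2$, then both estimates fail for both problems. There is a sequence of solutions supported in $K$ that is unbounded in $H^1(\Omega)$ and whose data converge strongly in $L^p(\Omega)$.*

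(iii) *If $1<q<3/2$, then the bound (2.3) for the Neumann problem has the optimal order. The logarithm cannot be replaced by a locally bounded function that is $o(\log t)$ as $t=\|\Delta y\|_{L^q}\to\infty$, even for data in a compact subset of $L^p(\Omega)$.*

For $N=3$ and $N=4$, this determines the threshold for (1.5) throughout the range $p>2$ considered in [1]. For $f(y)=e^y$, we have not decided whether the last term of (1.5) can be omitted when $q\ge3/2$, whether $p>N/2$ is needed in (i), or whether smooth solutions obey an a priori estimate for $3/2\le p<2$.
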